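\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1 :}}{\hfill$\square$\par\medskip}

\title{\textbf{Certifying the complexity of a network under a Gaussian graphical model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity of a Gaussian graphical model on $k$ variables is its proportion of edges or, equivalently, its average degree. We ask how much complexity a lower confidence bound can certify from $n$ observations. Given only an upper bound on the condition number of the correlation matrix, we construct a confidence bound that is valid for all $n\ge 8$ and all $k$, without sparsity. Consider diffuse networks, in which a total squared correlation $s$ per variable is spread over about $d$ neighbours. For these, the bound certifies an average degree of order $\min\{d,n^2s^2\}$ once $ns$ is large. We prove that this order is minimax optimal when $s$ is below a constant and $s^{-1}\log^2k\le n\le k$. In particular, a positive edge proportion can be certified for diffuse dense networks if and only if $n$ is at least of order $\sqrt k$. If the confidence bound must be valid without a condition number assumption, the threshold for the same networks becomes $n\asymp k$. The proof of this last fact rests on the non-rigidity of Hadamard matrices.
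\end{abstract}

\section{Introduction}

Networks of conditional dependencies are a common summary of multivariate data in genomics, neuroscience and finance. The sample is often too small to tell which connections are present. One may still ask how many there are, and whether the network is as sparse as the usual methods assume.

To be precise, let $\mathbf X=(X_1,\dots,X_k)^T\sim N(\boldsymbol\mu,\Sigma)$ and $\Omega=\Sigma^{-1}=(\omega_{ij})$. The Gaussian graphical model (GGM) of $\mathbf X$ has edge set $E=\{(i,j):i<j,\ \omega_{ij}\ne0\}$. With $N=k(k-1)/2$, its edge proportion is $\pi_1=|E|/N$ and its average degree is $\bar d=(k-1)\pi_1$. We observe $n$ independent copies of $\mathbf X$.

Most of the literature concerns individual edges. If the nonzero partial correlations have size $\kappa$, recovery of $E$ requires $n\gtrsim\kappa^{-2}\log k$ (see \citet{wwr} and \citet{mvl}). The standard guarantees for edge-wise p-values assume a maximal degree $o(\sqrt n/\log k)$ (\citet{liu13}, \citet{ren}). The tests of graph properties of \citet{nll} likewise concern sparse graphs with detectable edges. Without structural assumptions, inference on one partial correlation requires $n\gtrsim k$ (\citet{eldan}, \citet{wkr}).

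\citet{dd} proposed to estimate $\pi_1$ directly. They apply the estimator of \citet{ss} and \citet{storey} to the p-values of \citet{liu13}, and show that it is asymptotically conservative. They also ask for criteria stated in terms of the covariance matrix, and for an extension to copula models. Their work leaves open how large a conservative estimate can be. When $k\ge n$, the usual sparsity assumption already forces $\pi_1\to0$. Yet their simulations include $n=200$, $k=1000$ and $\pi_1=0.2$, where the degree is as large as the sample size.

Since edges can be arbitrarily weak, only one-sided inference on $\pi_1$ is possible in general (cf.\ \citet{donoho}). For independent test statistics, bounds and estimators for the number of false null hypotheses were developed by \citet{mr}, \citet{cjl} and \citet{jin}. The closest minimax theory is that of \citet{cv19,cv21}, who treat the Gaussian sequence model and a single linear regression. In their regression problem, sparsity levels above $n$ cannot be tested.

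In this article we show that in a GGM one can certify degrees far above $n$, and we determine the limit. Suppose the correlation matrix has condition number at most $M$. Then a fixed fraction of the sum of squared \emph{marginal} correlations lies on the edges of the \emph{conditional} independence graph. This leads to a finite-sample lower confidence bound for $\bar d$ that uses no regression and no matrix inversion. For the diffuse networks of Section~2, with degree $d$ and correlations of size $\kappa$, it attains the order of $\bar d$ as soon as $n\gtrsim\kappa^{-2}d^{-1/2}$. At that sample size the noncentrality $\sqrt n\,\kappa$ of an edge is only $d^{-1/4}$. We prove a matching impossibility result when $s=d\kappa^2$ is below a constant and $s^{-1}\log^2k\le n\le k$. For diffuse dense networks, the sample size needed to certify a positive edge proportion is therefore $\sqrt k$. Finally, we show that it rises to $k$ if validity is required for every nonsingular $\Sigma$.

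Several ingredients come from earlier work. Ratios of norms were used as estimable measures of sparsity by \citet{lopes}, and fourth moments as a measure of polygenicity by \citet{oconnor}. \citet{kv17,kv18} estimate spectral functionals with $n\ll k$ through unbiased moment estimates. Rank correlations were used for Gaussian copula graphs by \citet{hliu}. Other borrowed devices are credited where they appear.

Section~2 states the problem and constructs the bound. Section~3 contains the results and two examples, and Section~4 lists what remains open. The longer proofs are collected in the appendix.

\section{Description of the problem}

Let $R=(\rho_{ij})$ be the correlation matrix of $\mathbf X$, let $\theta_{ij}=\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$, and put
\[
s_r=\frac1k\sum_{i\ne j}\rho_{ij}^r,\qquad r=2,4 .
\]
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A subscript $-i$ deletes the $i$-th row or column. For $M>1$, let $\cM(M)$ be the class of Gaussian models satisfying
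\begin{equation}\tag{A1}\label{A1}
\lambda_{\max}(R)\le M\lambda_{\min}(R),
\end{equation}
and put $c_M=4M/(1+M)^2$. The class of all nonsingular Gaussian models is $\cM(\infty)$.

Fix $\alpha\in(0,1/4]$. A statistic $\hat d$ is a \emph{valid bound} on a class $\cM$ if $\Pr(\hat d\le\bar d)\ge1-\alpha$ for every model in $\cM$. Then $\hat d/(k-1)$ is a lower confidence bound for $\pi_1$. For $\mathcal H\subset\cM$, the \emph{certifiable degree} is
\[
d_n^*(\mathcal H\mid\cM)=\sup\Big\{t:\ \text{some valid bound on $\cM$ has }\inf_{\mathcal H}\Pr(\hat d\ge t)\ge1-\alpha\Big\}.
\]
It is nondecreasing in $n$. We measure power on the class $\cD(d,s)$ of \emph{diffuse} networks. These are the models that satisfy \eqref{A1} and, for a fixed constant $B\ge1$,
\begin{equation}\tag{A2}\label{A2}
\bar d\le Bd,\qquad s_2\ge s/B,\qquad s_4\le Bs^2/d .
\end{equation}
For instance, the last two conditions hold if $s_2\asymp s$ and all correlations are $O(\sqrt{s/d})$. Lemma~\ref{mass} shows that $\bar d\asymp d$ on $\cD(d,s)$. The members of $\cD(k,1)$ are the \emph{diffuse dense} networks; their edge proportion is bounded away from zero. Condition \eqref{A2} is never needed for validity.

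For $n\ge8$ and $m=\lfloor n/2\rfloor$, our bound is constructed as follows.
\begin{enumerate}[label=(\Roman*)]
\item For $l\le m$ put $\epsilon_{li}=\operatorname{sign}(X_{2l,i}-X_{2l-1,i})$. Then $\E\,\epsilon_{li}\epsilon_{lj}=\tau_{ij}:=\frac2\pi\arcsin\rho_{ij}$. Write $T_r=\sum_{i<j}\tau_{ij}^r$.
\item For $r=2,4$, estimate $T_r$ without bias by
\[
\hat T_r=\binom mr^{-1}\sum_{i<j}\ \sum_{l_1<\dots<l_r}\ \prod_{a=1}^r\epsilon_{l_ai}\epsilon_{l_aj}.
\]
The inner sum is a polynomial in $\sum_l\epsilon_{li}\epsilon_{lj}$, so this takes $O(nk^2)$ operations.
\item Let $I_r=\{t\ge0:(\hat T_r-t)^2\le2v_r(t)/\alpha\}$, where
\[
v_2(t)=2M^2\Big\{\frac{4t}m+\frac N{\binom m2}\Big\},\qquad
v_4(t)=2M^2\Big\{\frac{16t^{3/2}}m+\frac{36t}{\binom m2}+\frac{16\sqrt{Nt}}{\binom m3}+\frac N{\binom m4}\Big\}.
\]
\item Put $\hat d=0$ if $I_2$ or $I_4$ is empty or $\sup I_4=0$. Otherwise put
\begin{equation}\label{dhat}
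\hat d=\frac{2c_M^4}{k}\,\frac{(\inf I_2)^2}{\sup I_4}.
\end{equation}
\end{enumerate}

\section{Theoretical results}

We start with the inequality that links the graph to the marginal correlations.

\begin{lemma}\label{mass}
Under \eqref{A1}, every vertex $i$ satisfies $\sum_{j\ne i:\,\omega_{ij}\ne0}\rho_{ij}^2\ge c_M\sum_{j\ne i}\rho_{ij}^2$. Consequently $\bar d\,s_4\ge c_M^2s_2^2$.
\end{lemma}
\begin{pf}
Let $V=R_{-i,-i}$ and $b=V^{-1}R_{-i,i}$. The regression vector $b$ is supported on the neighbours of $i$, and we may assume $b\ne0$. The condition number of $V$ is at most $M$. Apply the Cauchy--Schwarz inequality, and then the Kantorovich inequality $c_M(x^TVx)(x^TV^{-1}x)\le|x|^4$ with $x=V^{1/2}b$. This gives
\[
\sum_{j\ne i:\,\omega_{ij}\ne0}\rho_{ij}^2\ge\frac{(b^TVb)^2}{|b|^2}\ge c_M|Vb|^2=c_M\sum_{j\ne i}\rho_{ij}^2 .
\]
Summing over $i$ and using Cauchy--Schwarz again yields $c_Mks_2\le(k\bar d\cdot ks_4)^{1/2}$.
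\end{pf}

\begin{theorem}\label{upper}
For every $\eta\in(0,1)$ there is a constant $C=C(M,\alpha,\eta)$ with the following property. For all $n\ge8$, $k\ge2$ and every model satisfying \eqref{A1}, the statistic \eqref{dhat} satisfies, with probability at least $1-\alpha$,
\[
(1-\eta)\,c_M^6\,\frac{(s_2-C/n)_+^2}{s_4+C/n^2}\ \le\ \hat d\ \le\ \bar d .
\]
On $\cD(d,s)$ the left side is at least $c\min\{d,n^2s^2\}$ whenever $ns\ge2BC$, where $c>0$ depends only on $M,B,\alpha,\eta$.
\end{theorem}

The statistic does not use $d$, $s$ or $B$, and the guarantee does not involve $k$. Two examples of diffuse networks follow.

\medskip\noindent\textbf{Example (Hadamard blocks):} Let $2\le d\le k$ and let $K$ be the power of two in $(d/2,d]$. Let $H_K$ be the symmetric Walsh--Hadamard matrix, which has entries $\pm1$ and satisfies $H_K^2=KI$. Let $\Omega$ consist of $\lfloor k/K\rfloor$ diagonal blocks $I+\sqrt{s/K}H_K$, completed by an identity block. The inverse of a block is $(I-\sqrt{s/K}H_K)/(1-s)$, so the correlations inside a block have order $\sqrt{s/d}$. The model lies in $\cD(d,s)$ if $s$ is small in terms of $M$ and $B$ exceeds an absolute constant.

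\medskip\noindent\textbf{Example (Graphs with random signs):} Take any graph with average degree $d\ge\log k$ and maximal degree $O(d)$. Let $\omega_{ii}=1$, give the edges independent fair weights $\omega_{ij}=\pm\kappa$, and put $s=d\kappa^2$. By fact (F2) of the appendix, $\|\Omega-I\|\le s^{1/4}$ with probability $1-O(s^{1/4})$. Lemma~\ref{flat}, with $b=0$ and $\eta=s^{1/4}$, then shows that $s_2/s\to1$ and $ds_4/s^2\to1$ in probability as $s\to0$. So for small $s$ and $B\ge2$ the model lies in $\cD(d,s)$ with probability close to one. Suppose moreover that $s\to0$ and $n\kappa^2\sqrt d\to\infty$, and let $M\downarrow1$ and $\alpha\downarrow0$ slowly enough. Then Theorem~\ref{upper} gives $\hat d/\bar d\to1$ in probability.

\medskip
The next theorem shows that all degrees well above $n^2s^2$ can produce nearly the same data.

\begin{theorem}\label{lower}
Let $M>1$ and $\varepsilon\in(0,1)$. There are positive constants $s_0\le1$, $B_0$, $C_0\ge1$ and $k_0$, depending only on $M$ and $\varepsilon$, such that the following holds. Let $B\ge B_0$, $k\ge k_0$, $\log^2k\le n\le k$ and $0<s\le s_0$. Then there is a distribution $Q$ on $\R^{n\times k}$ such that, for every $d$ with
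\[
\max\{C_0n^2s^2,\ \log^3k\}\le d\le k,
\]
some prior $\Pi_d$ on $\cD(d,s)$ gives the $n$ observations a marginal law within total variation distance $\varepsilon$ of $Q$. Under $\Pi_d$, every edge satisfies $|\theta_{ij}|\ge\frac23\sqrt{s/d}$.
\end{theorem}

\begin{corollary}\label{law}
Fix $M>1$, and let $B$ be large enough and $s_0$ small enough in terms of $M$.
\begin{enumerate}[label=(\alph*)]
\item For all large $k$, $s\le s_0$, $s^{-1}\log^2k\le n\le k$ and $2\le d\le k$,
\[
d_n^*\big(\cD(d,s)\mid\cM(M)\big)\asymp\min\{d,n^2s^2\},
\]
with constants depending only on $M,B,\alpha$.
\item Along any sequence $n=n(k)$, we have $d_n^*(\cD(k,1)\mid\cM(M))\asymp k$ if and only if $\liminf n/\sqrt k>0$.
\end{enumerate}
\end{corollary}

We now keep the class on which power is measured, but demand validity for every model.

\begin{theorem}\label{free}
There is an absolute constant $\delta>0$ with the following property. Fix $M>1$ and let $B$ be large enough in terms of $M$. For all large $k$ and $k^{1-\delta}\le n\le k$,
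\[
\frac{c\,n}{\log(ek/n)}\ \le\ d_n^*\big(\cD(k,1)\mid\cM(\infty)\big)\ \le\ Cn ,
\]
where $c,C>0$ depend only on $M,B,\alpha$. Hence, along any sequence $n=n(k)$, this certifiable degree is of order $k$ if and only if $\liminf n/k>0$.
\end{theorem}

\noindent\textbf{Remarks}
\begin{enumerate}[label=(\arabic*)]
\item The Schweder--Spj\o tvoll estimator $\hat\pi_0(\lambda)=\#\{p_{ij}>\lambda\}/\{N(1-\lambda)\}$ saturates much earlier. Grant it ideal two-sided p-values from statistics with laws $N(\sqrt n\,\theta_{ij},1)$. Then $\Pr(p_{ij}>\lambda)\ge(1-\lambda)e^{-n\theta_{ij}^2/2}$. Under \eqref{A1}, $\sum_{i\ne j}\theta_{ij}^2\le\|R^{-1}-I\|_F^2\le M^2ks_2$. So for every $\lambda$, the estimated degree $(k-1)\{1-\hat\pi_0(\lambda)\}$ has mean at most $M^2ns_2/2$. The bound \eqref{dhat} saturates at the order $(ns_2)^2$.
\item On $\cD(d,s)$, $\hat d$ estimates $\bar d$ within a constant factor once $n\ge C\sqrt d/s$. Theorem~\ref{lower} limits point estimators too. In its range, the priors for two values of $d$ cannot be told apart, however large the ratio of these values.
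\item The signs in step (I) are unchanged by strictly increasing transformations of the coordinates. Theorem~\ref{upper} therefore holds for Gaussian copula models, with $R$ the latent correlation matrix.
\item A small number of strong correlations can dominate $s_4$. The bound then stays valid but may be far below $\bar d$. Optimality is claimed only on the classes $\cD(d,s)$.
\end{enumerate}

\section{Concluding Remarks}

For diffuse dense networks, a positive edge proportion can be certified from $\sqrt k$ observations under a condition number bound, and only from $k$ observations without one. The assumption of \citet{dd}, that $\Sigma$ and $\Omega$ have bounded diagonals, lies between these two settings after standardization. We do not know the threshold under it.

The logarithmic gap in Theorem~\ref{free} and its range $n<k^{1-\delta}$ remain open. So does the range $n>k$ in Corollary~\ref{law}(a), which matters only for very small $s$. The constants in step (III) come from Chebyshev's inequality and have not been tuned or studied numerically. It would also be interesting to find a version of Lemma~\ref{mass} for non-Gaussian copulas.

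\section{Appendix}

Besides the inequalities of Efron--Stein and Bernstein and the Gaussian Poincar\'e inequality, we use the following known facts.
\begin{enumerate}[label=(F\arabic*)]
\item The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \citep{ds}.
\item If $Y$ is a symmetric $k\times k$ matrix with entries $\pm b_{ij}$ and independent fair signs for $i\le j$, then $\E\|Y\|\le C\{\max_i(\sum_jb_{ij}^2)^{1/2}+\sqrt{\log k}\,\max|b_{ij}|\}$ \citep[Theorem~1.1 and Corollary~3.2]{bvh}.
\item A distribution with density proportional to $e^{-V}$ on a convex body, where $\nabla^2V\succeq I/2$, satisfies $\Var\phi\le2\E|\nabla\phi|^2$ for smooth $\phi$ \citep{bl}.
\item Let $f$ be vector-valued and holomorphic near the disc $|z|\le\varrho$, and let $|z_0|\le\varrho/2$. The Taylor terms of $f(z_0)$ of order at least $p$ have a sum of norm at most $2(|z_0|/\varrho)^p\max_{|z|=\varrho}\|f(z)\|$ (Cauchy's estimate).
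\item There is $\delta_0>0$ such that, for all large powers of two $K$, $H_K$ is the sum of a real matrix of rank at most $K^{1-\delta_0}$ and a matrix with at most $K^{3/2}$ nonzero entries \citep{aw}.
\end{enumerate}

The first lemma prepares the proof of Theorem~\ref{upper}. Its splitting of a Gaussian vector was used for sign vectors by \citet{bk}.

\begin{lemma}\label{signs}
Let $\epsilon$ be the vector of signs of $Z\sim N(0,R)$. Under \eqref{A1}, the covariance matrix of $(\epsilon_i\epsilon_j)_{i<j}$ has norm at most $2M^2$.
\end{lemma}
\begin{pf}
With $\lambda=\lambda_{\min}(R)$, write $Z=Y+\sqrt\lambda\,\xi$, where $Y\sim N(0,R-\lambda I)$ and $\xi\sim N(0,I)$ are independent. Given $Y$, the signs are independent with means $u_i=2\Phi(Y_i/\sqrt\lambda)-1$, and $|du_i/dY_i|^2\le1/\lambda$.

Let $p$ be a multilinear polynomial. The Efron--Stein inequality gives $\E\Var\{p(\epsilon)\mid Y\}\le\E|\nabla p(\epsilon)|^2$. Moreover $\E\{p(\epsilon)\mid Y\}=p(u)$ and $\nabla p(u)=\E\{\nabla p(\epsilon)\mid Y\}$. Since $\|R-\lambda I\|\le(M-1)\lambda$, the Gaussian Poincar\'e inequality and Jensen's inequality give $\Var p(u)\le(M-1)\E|\nabla p(\epsilon)|^2$. Hence $\Var p(\epsilon)\le M\,\E|\nabla p(\epsilon)|^2$.

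Apply this to $p=\sum_{i<j}a_{ij}\epsilon_i\epsilon_j$, and then to each of the centred linear forms $\partial_ip$. We get $\Var p(\epsilon)\le2M^2\sum_{i<j}a_{ij}^2$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{upper}]
The $2\times2$ principal submatrices of $R$ have condition number at most $M$, so $1-\rho_{ij}^2\ge c_M$. As $|\rho|\le|\arcsin\rho|\le|\rho|/\sqrt{1-\rho^2}$,
\begin{equation}\label{compare}
s_r\le\Big(\frac\pi2\Big)^r\frac{2T_r}k\le c_M^{-r/2}s_r,\qquad r=2,4 .
\end{equation}
For a pair $e=(i,j)$ put $V_{le}=\epsilon_{li}\epsilon_{lj}-\tau_e$. Expanding the products in $\hat T_r$ gives
\[
\hat T_r-T_r=\sum_{a=1}^r\binom ra\binom ma^{-1}\sum_{J\subset\{1,\dots,m\},\,|J|=a}\ \sum_e\tau_e^{r-a}\prod_{l\in J}V_{le}.
\]
Terms with different $J$ are uncorrelated. The vector $(\prod_{l\in J}V_{le})_e$ has as covariance matrix the $a$-th entrywise power of the matrix in Lemma~\ref{signs}. That matrix has diagonal entries at most one, so by Schur's product theorem its entrywise powers also have norm at most $2M^2$. Therefore
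\[
\Var\hat T_r\le2M^2\sum_{a=1}^r\binom ra^2\binom ma^{-1}T_{2(r-a)}\le v_r(T_r),
\]
where we used $T_0=N$, $T_2\le\sqrt{NT_4}$ and $T_6\le T_4^{3/2}$. By Chebyshev's inequality, $T_2\in I_2$ and $T_4\in I_4$ with probability at least $1-\alpha$. We work on this event.

If $T_4=0$, then $s_2=0$ and $\hat d=0$, and there is nothing to prove. Otherwise \eqref{compare} and Lemma~\ref{mass} give
\[
\hat d\le\frac{2c_M^4}k\frac{T_2^2}{T_4}\le c_M^2\frac{s_2^2}{s_4}\le\bar d .
\]
For the other inequality put $b_r=k/n^{r/2}$. By inspection, $v_r(t)\le C\sum_{a=0}^3t^{a/2}b_r^{2-a/2}$. For any $\eta'>0$, Young's inequality then gives $\{2v_r(t)/\alpha\}^{1/2}\le\eta't+C'b_r$ with $C'=C'(M,\alpha,\eta')$. So every $t\in I_r$ satisfies $|t-T_r|\le\eta'(t+T_r)+2C'b_r$. For $\eta'\le1/2$ this yields
\[
\inf I_2\ge\frac{1-\eta'}{1+\eta'}(T_2-4C'b_2),\qquad
\sup I_4\le\frac{1+\eta'}{1-\eta'}(T_4+2C'b_4).
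\]
Insert these in \eqref{dhat}, use \eqref{compare}, and take $\eta'$ small. The last assertion follows from \eqref{A2}.
\end{pf}

The next lemma controls the correlations of a random precision matrix.

\begin{lemma}\label{flat}
Let $0<\eta\le1/2$ and fix $i$. If $\|\Omega-I\|\le\eta$, then $\sum_{j\ne i}(\rho_{ij}+\omega_{ij})^2\le C\eta^2\sum_{j\ne i}\omega_{ij}^2$.

Now let $\Omega$ be random, with $\Omega_{-i,-i}$ measurable with respect to a $\sigma$-field $\mathcal F$. Suppose that, given $\mathcal F$, the entries $\omega_{ij}$, $j\ne i$, are independent with means $b_j$, and that $|\omega_{ij}-b_j|\le a_j$ for $\mathcal F$-measurable $a_j$. Then
\[
\E\Big[\mathbf 1_{\{\|\Omega-I\|\le\eta\}}\sum_{j\ne i}(\rho_{ij}+\omega_{ij})^4\ \Big|\ \mathcal F\Big]\le C\eta^4\Big(\sum_{j\ne i}a_j^4+|b|^4\Big).
\]
Here $C$ is absolute.
\end{lemma}
\begin{pf}
Put $\omega=\Omega_{-i,i}$. Let $G=\Omega_{-i,-i}^{-1}-I$ if $\|\Omega_{-i,-i}-I\|\le\eta$, and $G=0$ otherwise. Then $\|G\|\le2\eta$. When $\|\Omega-I\|\le\eta$, block inversion gives $\rho_{ij}=-(\sigma_{ii}/\sigma_{jj})^{1/2}(\omega+G\omega)_j$, where $\Sigma=(\sigma_{ij})$. Hence
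\[
|\rho_{ij}+\omega_{ij}|\le C\{\eta|\omega_{ij}|+|(G\omega)_j|\}.
\]
This proves the first claim. For the second, note that $\sum_j\omega_{ij}^4\le8(\sum_ja_j^4+|b|^4)$ and $\sum_j(Gb)_j^4\le16\eta^4|b|^4$. Finally,
\[
\E\Big[\sum_j\{G(\omega-b)\}_j^4\ \Big|\ \mathcal F\Big]\le3\sum_j\Big(\sum_lG_{jl}^2a_l^2\Big)^2\le48\eta^4\sum_la_l^4,
\]
because the symmetric matrix $(G_{jl}^2)$ has row sums at most $4\eta^2$.
\end{pf}

\noindent\textbf{Construction for Theorem~\ref{lower}.} The prior is chosen so that the marginal density is nearly a product over pairs of variables. Its logarithm splits into a term $F$ that does not depend on $d$ and a term $U$ that does. A Poincar\'e inequality then shows that $U$ is almost constant. The precision matrices are of Bethe Hessian type \citep{skz}, and weighting the prior by the normalizing constant is the planting device \citep{aco}.

Until the end of that proof, $C$ and $c$ are absolute constants, $k$ is large, and $o(1)$ is uniform as $k\to\infty$. Put
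\[
w=\sqrt{s/d},\qquad\beta=\frac w{1-w^2},\qquad q=\frac dk,\qquad\zeta=\frac{n^2s^2}d .
\]
We assume that $s$ and $\zeta$ are below a small absolute constant. The hypotheses give
\begin{equation}\label{scales}
qw^2=s/k,\qquad nw^2\le d^{-1/2}\le(\log k)^{-3/2},\qquad ns\le\sqrt k .
\end{equation}
Let $X\in\R^{n\times k}$ be the data matrix, with columns $x_1,\dots,x_k$, and put $t_{ij}=\langle x_i,x_j\rangle$. Let $\gamma$ be the standard Gaussian measure on $\R^{n\times k}$. For $x,y\in\R^n$ and complex $|z|<1$, Mehler's kernel is
\[
c_z(x,y)=(1-z^2)^{-n/2}\exp\Big\{\frac{2z\langle x,y\rangle-z^2(|x|^2+|y|^2)}{2(1-z^2)}\Big\}.
\]
For real $z$ it is the density at $x$ of $N(zy,(1-z^2)I)$ with respect to $N(0,I)$. Its coefficient of $z^2$ is $\psi(x,y)=\frac12\tr\{(xx^T-I)(yy^T-I)\}$. Define $r=\frac12(c_w+c_{-w})-1-w^2\psi$, which contains only Taylor terms of order at least four, and
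\[
F(X)=\frac s{2k}\sum_{i,j}\psi(x_i,x_j)=\frac s{4k}\|XX^T-kI\|_F^2,\qquad U(X)=q\sum_{i<j}r(x_i,x_j).
\]

Let $\Pi^0$ be the law of a collection $\xi$ of independent variables $L_{ij}^+,L_{ij}^-\sim\text{Poisson}(q/2)$, for $i<j$, and $g_i\sim N(s/k,2s/k)$. Extend the counts symmetrically, put $L_{ij}=L_{ij}^++L_{ij}^-$, and define $\Omega=\Omega_\xi$ by
\[
\omega_{ij}=-\beta(L_{ij}^+-L_{ij}^-),\qquad\omega_{ii}=1+g_i+\beta w\sum_{j\ne i}L_{ij}.
\]
Set
\[
\Lambda_\xi(X)=\prod_{i<j}c_w(x_i,x_j)^{L_{ij}^+}c_{-w}(x_i,x_j)^{L_{ij}^-}\prod_ie^{-g_i|x_i|^2/2}.
\]
If $\Omega_\xi\succ0$, then $\Lambda_\xi\,d\gamma$ is a multiple $Z_\xi$ of the law of $n$ observations from $N(0,\Omega_\xi^{-1})$. The Poisson and Gaussian moment generating functions give $\int\Lambda_\xi\,d\Pi^0\propto e^{F+U}$. Let $\pi_X$ be the probability measure proportional to $\Lambda_\xi(X)\,\Pi^0(d\xi)$. Under $\pi_X$ the coordinates of $\xi$ are again independent, with
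\[
L_{ij}^\pm\sim\text{Poisson}\{q\,c_{\pm w}(x_i,x_j)/2\},\qquad g_i\sim N\{s(1-|x_i|^2)/k,\ 2s/k\}.
\]

For a constant $A$ with $A\sqrt s\le1/2$, let
\[
\cA=\{\xi:\ \|\Omega-I\|\le A\sqrt s,\ \ d/A\le\bar d\le Ad,\ \ s_4\le As^2/d\}.
\]
The prior is $\Pi_d(d\xi)\propto\mathbf 1_{\cA}Z_\xi\,\Pi^0(d\xi)$. Its mass is finite since Poisson variables have all exponential moments, and positive by Lemma~\ref{post} when $A$ is large. The marginal law of the data is
\begin{equation}\label{marg}
P(dX)\propto e^{F(X)+U(X)}\,\pi_X(\cA)\,\gamma(dX).
\end{equation}
Finally, define
\[
\cG=\{X:\|X\|^2\le20k,\ \max_i|x_i|^2\le4n\},\qquad\cG_0=\{X\in\cG:\max_{i\ne j}w|t_{ij}|\le1\},
\]
and $Q(dX)\propto\mathbf 1_{\cG}\,e^{F(X)}\gamma(dX)$. The law $Q$ does not depend on $d$. The set $\cG$ is convex, and on it
\begin{equation}\label{rows}
\sum_{j}t_{ij}^2\le\|X\|^2|x_i|^2\le80kn\qquad\text{for every }i .
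\end{equation}

\begin{lemma}\label{post}
If $A$ exceeds an absolute constant, then $\pi_X(\cA^c)\le C/A+o(1)$ for all $X\in\cG_0$.
\end{lemma}
\begin{pf}
All expectations refer to $\pi_X$. By \eqref{scales}, $c_{\pm w}(x_i,x_j)=h_ih_je^{\pm\beta t_{ij}}$ with $h_i=1+o(1)$. So $L_{ij}$ is Poisson with mean in $[q/2,2q]$. The pairs are edges independently, with probabilities in $[cq,2q]$. By Chebyshev's inequality, $d/A\le\bar d\le Ad$ with probability $1-o(1)$.

Let $W$ be the off-diagonal part of $\Omega$. Its mean has entries $-\beta qh_ih_j\sinh(\beta t_{ij})$. Write $\sinh u=u+O(u^2)$ and bound the norm of the error matrix by its row sums. With \eqref{rows} this gives
\[
\|\E W\|\le Cqw(w\|X\|^2+w^2kn)\le C(s+\sqrt{s\zeta})\le C\sqrt s .
\]
Truncating the $L_{ij}$ at $\log k$ and applying Bernstein's inequality gives $\E\max L_{ij}\le C\log k$ and $\E\max_i\sum_jL_{ij}^2\le C(d+\log^3k)\le Cd$. By symmetrization and (F2),
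\[
\E\|W-\E W\|\le Cw(\sqrt d+\log^{3/2}k)\le C\sqrt s .
\]
Also $\E\max_i|\omega_{ii}-1|\le C(w^2d+sn/k+\sqrt{s\log k/k})\le C\sqrt s$. Hence $\E\|\Omega-I\|\le C\sqrt s$.

Apply Lemma~\ref{flat} with $\eta=1/2$. Let $\mathcal F$ be generated by all $g_j$, all $L_{jl}$, and those $L_{jl}^\pm$ with $j,l\ne i$. Then $b_j=-\beta L_{ij}\tanh(\beta t_{ij})$, and we may take $a_j=2\beta L_{ij}\ge|\omega_{ij}|$. We have $\E\sum_ja_j^4\le Cw^4d$. By \eqref{rows} and $|t_{ij}|\le1/w$,
\[
\E|b|^4\le\beta^8\,\E\Big(\sum_{j\ne i}L_{ij}^2t_{ij}^2\Big)^2\le Cw^8\Big(q^2k^2n^2+\frac{qkn}{w^2}\Big)=Cw^4d\,(\zeta+nw^2).
\]
As $w^4d=s^2/d$, we obtain $\E[\mathbf 1_{\{\|\Omega-I\|\le1/2\}}s_4]\le Cs^2/d$. Markov's inequality finishes the proof.
\end{pf}

Fix a smooth function $\chi$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Let $\tilde r(x,y)=\chi(w\langle x,y\rangle)\,r(x,y)$ and $\tilde U=q\sum_{i<j}\tilde r(x_i,x_j)$. On $\cG_0$, the functions $\tilde U$ and $U$ agree, and so do their gradients.

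\begin{lemma}\label{hess}
On $\cG$ we have $\nabla^2F\preceq60sI$, $\|\nabla^2\tilde U\|\le C\zeta$ and $|\nabla\tilde U|^2\le Ck^3$.
\end{lemma}
\begin{pf}
The second derivative of $F$ in a direction $V\in\R^{n\times k}$ is
\[
\frac s{2k}\Big[\|XV^T+VX^T\|_F^2+2\tr\{(XX^T-kI)VV^T\}\Big]\le\frac{3s}k\|X\|^2\|V\|_F^2 .
\]
Now fix $x,y$ with $|x|^2,|y|^2\le4n$, and put $t=\langle x,y\rangle$. We may assume $w|t|\le2$. Let $\varrho=5(t^2+n)^{-1/2}$. Then $w\le\varrho/2$ and $1/n\le\varrho\le5/\sqrt n$. For $|z|\le\varrho$, with derivatives taken in $(x,y)$,
\[
|\log c_z|\le C,\qquad|\nabla\log c_z|\le C\varrho\sqrt n,\qquad\|\nabla^2\log c_z\|\le C\varrho\le C\varrho^2n .
\]
So the derivatives of $c_z$ of order $a=0,1,2$ have norm at most $C(\varrho\sqrt n)^a$. The same is true of $\chi(w\langle x,y\rangle)$. By (F4) and the product rule, those of $\tilde r$ have norm at most $C(w/\varrho)^4(\varrho\sqrt n)^a$. In particular,
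\[
|\nabla\tilde r|\le C,\qquad\|\nabla^2\tilde r\|\le Cw^4n(t^2+n).
\]
The first bound gives $|\nabla\tilde U|^2\le Ck^3$. The second and \eqref{rows} give
\[
\|\nabla^2\tilde U\|\le Cqw^4n\max_i\sum_{j\ne i}(t_{ij}^2+n)\le Cqkw^4n^2=C\zeta .
\]
\end{pf}

\begin{lemma}\label{grad}
We have $Q(\cG_0^c)=o(1)$ and $\E_Q|\nabla\tilde U|^2\le C\zeta^2+o(1)$.
\end{lemma}
\begin{pf}
\emph{Step 1: $Q$ is essentially a mixture of product measures.} We use the Hubbard--Stratonovich transformation. Let $X\sim Q$, let $G$ be an independent $n\times n$ standard Gaussian matrix, and put
\[
\Theta=s(XX^T/k-I)+\sqrt{s/(2k)}\,(G+G^T).
\]
Given $X$, the density of $\Theta$ is proportional to $\exp\{-\frac k{4s}\|\Theta-s(XX^T/k-I)\|_F^2\}$. On expanding the square, the factor $e^F$ cancels from the joint density. So, given $\Theta$ with $\|\Theta\|\le1/2$, the law of $X$ is $\nu_\Theta(\,\cdot\mid\cG)$. Here $\nu_\Theta$ makes the columns independent $N(0,I+\Delta)$, with $I+\Delta=(I-\Theta)^{-1}\preceq2I$.

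By (F1), Bernstein's inequality and $\log^2k\le n\le k$, the following hold with $\nu_\Theta$-probability $1-O(k^{-10})$:
\[
X\in\cG,\qquad\max_{i\ne j}|t_{ij}|\le C\sqrt{n\log k},\qquad\|XX^T/k-I-\Delta\|\le C\sqrt{n/k}.
\]
By \eqref{scales}, the first two imply $X\in\cG_0$. It also follows that $\nu_\Theta(\,\cdot\mid\cG)\le2\nu_\Theta$.

Outside an event of probability $O(k^{-10})$ we have $\|G\|\le3\sqrt n$, and then $\|\Theta\|\le20s+C\sqrt s\le1/2$. Outside a further such event, the displayed bounds hold and give $\|\Theta\|\le s\|\Delta\|+C\sqrt{sn/k}$. Since $\|\Delta\|\le2\|\Theta\|$, we get $\|\Delta\|\le C\sqrt{sn/k}$. Using $ns\le\sqrt k$, we conclude that with probability $1-O(k^{-10})$ we have $X\in\cG_0$ and
\begin{equation}\label{theta}
\|\Theta\|\le1/2,\qquad\|\Delta\|_F+\|\Delta\|_F^2\le Cn/\sqrt k .
\end{equation}
By Lemma~\ref{hess}, the exceptional event contributes $o(1)$ to $\E_Q|\nabla\tilde U|^2$. It remains to show that $\E_{\nu_\Theta}|\nabla U|^2\le C\zeta^2$ whenever \eqref{theta} holds.

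\emph{Step 2: one pair.} Let $x,y$ be independent $N(0,I+\Delta)$. For $|z|=n^{-1/2}$,
\[
|\nabla_xc_z(x,y)|\le C\,\frac{|x|+|y|}{\sqrt n}\exp\Big\{C\frac{|\langle x,y\rangle|}{\sqrt n}+C\frac{|x|^2+|y|^2}n\Big\}.
\]
The right side has a bounded second moment. Indeed $\E[e^{a|\langle x,y\rangle|/\sqrt n}\mid x]\le2e^{a^2|x|^2/n}$, and $\E e^{a|x|^2/n}$ is bounded for fixed $a$ and large $n$. By (F4),
\begin{equation}\label{pair}
\E|\nabla_xr(x,y)|^2\le Cw^8n^4 .
\end{equation}

\emph{Step 3: the conditional mean.} Let
\[
f_z(x)=\det(I+z\Delta)^{-1/2}\exp\Big\{\frac z2\,x^T\Delta(I+z\Delta)^{-1}x\Big\}.
\]
For small real $z$ this is the density of $N(0,I+z\Delta)$ with respect to $N(0,I)$. The interpretation of $c_{\pm w}$ as a density shows that $\E_y\,c_{\pm w}(x,y)=f_{w^2}(x)$. Moreover $\E_y\,\psi(x,y)=\frac12(x^T\Delta x-\tr\Delta)$ is the coefficient of $z$ in $f_z(x)$. Thus $u(x)=\E_y\,r(x,y)$ is the sum of the Taylor terms of $f_z(x)$ of order at least two, at $z=w^2$.

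Let $|z|\le\varrho'=c\sqrt k/n$. By \eqref{theta}, $\varrho'(\|\Delta\|_F+\|\Delta\|_F^2)$ is below any prescribed constant if $c$ is small. Then
\[
|\nabla f_z(x)|\le2\varrho'|\Delta x|\exp\big\{\varrho'|x^T\Delta x-\tr\Delta|+\varrho'^2(\|\Delta\|_F^2+|\Delta x|^2)\big\}.
\]
The Gaussian quadratic form $x^T\Delta x-\tr\Delta$ has mean $\|\Delta\|_F^2$ and standard deviation at most $C\|\Delta\|_F$. The nonnegative form $|\Delta x|^2$ has mean at most $2\|\Delta\|_F^2$. So the right side has a bounded second moment. As $w^2\le\varrho'/2$, (F4) gives
\begin{equation}\label{mean}
\E|\nabla u(x)|^2\le C(w^2/\varrho')^4\le Cw^8n^4/k^2 .
\end{equation}

\emph{Step 4: summation.} We have $\nabla_{x_i}U=q\sum_{j\ne i}\nabla_xr(x_i,x_j)$. Under $\nu_\Theta$ and given $x_i$, the summands are independent with mean $\nabla u(x_i)$. By \eqref{pair} and \eqref{mean},
\[
\E_{\nu_\Theta}|\nabla U|^2\le kq^2\big\{k\,\E|\nabla_xr|^2+k^2\,\E|\nabla u|^2\big\}\le Cq^2k^2w^8n^4=C\zeta^2 .
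\]
\end{pf}

\begin{pf}[Proof of Theorem~\ref{lower}]
Choose $A=A(\varepsilon)$ so that Lemma~\ref{post} gives $\pi_X(\cA)\ge1-\varepsilon/2$ on $\cG_0$. The constants $s_0$ and $1/C_0$ are then taken small in terms of $A$, $M$ and $\varepsilon$.

On $\cA$, with $\eta=A\sqrt s$, the condition number of $R$ is at most $\{(1+\eta)/(1-\eta)\}^2\le M$. Every edge has $|\omega_{ij}|\ge w$, so $|\theta_{ij}|\ge2w/3$. The first part of Lemma~\ref{flat} gives $s_2\ge\bar dw^2/4\ge s/(4A)$. Hence $\Pi_d$ is supported on $\cD(d,s)$ for $B\ge B_0=4A$.

Let $\tilde P(dX)\propto\mathbf 1_{\cG}\,e^{F+\tilde U}\gamma(dX)$. By Lemma~\ref{hess}, (F3) applies to $\tilde P$. Take $\phi=(dQ/d\tilde P)^{1/2}\propto e^{-\tilde U/2}$. Le Cam's inequality and Lemma~\ref{grad} give
\[
\TV(\tilde P,Q)^2\le1-(\E_{\tilde P}\,\phi)^2=\Var_{\tilde P}\phi\le\tfrac12\,\E_Q|\nabla\tilde U|^2\le C\zeta^2+o(1).
\]
In particular $\tilde P(\cG_0^c)\le C\zeta+o(1)$.

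For $\xi\in\cA$ we have $\Sigma\preceq2I$ and $|\sigma_{ij}|\le2A\sqrt s$ for $i\ne j$. By (F1) and Bernstein's inequality, with probability $1-o(1)$ the data lie in $\cG$ and satisfy, for all $i\ne j$,
\[
w|t_{ij}|\le wn|\sigma_{ij}|+Cw\sqrt{n\log k}\le2A\sqrt\zeta+o(1)\le1 .
\]
So $P(\cG_0^c)=o(1)$. By \eqref{marg}, the density of $P(\,\cdot\mid\cG_0)$ with respect to $\tilde P(\,\cdot\mid\cG_0)$ is proportional to $\pi_X(\cA)$, and is therefore at least $1-\varepsilon/2$. Altogether,
\[
\TV(P,Q)\le P(\cG_0^c)+\varepsilon/2+\tilde P(\cG_0^c)+\TV(\tilde P,Q)\le\varepsilon/2+C\zeta+o(1)\le\varepsilon .
\]
\end{pf}

\begin{pf}[Proof of Corollary~\ref{law}]
The lower bounds in (a) and (b) follow from Theorem~\ref{upper}. The class $\cD(d,s)$ is nonempty by the first example, so $d_n^*\le Bd$.

Take $\varepsilon=1/10$ in Theorem~\ref{lower}, and suppose $d\ge d_1:=C_0n^2s^2$. Note that $d_1\ge\log^3k$. Under $\Pi_{d_1}$, a valid bound exceeds $Bd_1$ with probability at most $\alpha$. Under $\Pi_d$ it therefore does so with probability at most $\alpha+1/5<1-\alpha$. Hence $d_n^*\le Bd_1$, which proves (a).

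For (b), the class $\cD(k,s_0)$ with constant $B_0$ is contained in $\cD(k,1)$ with constant $B\ge B_0/s_0$. If $n=o(\sqrt k)$ along a subsequence, increase $n$ to at least $s_0^{-1}\log^2k$. The preceding argument gives $d_n^*=o(k)$ along it.
\end{pf}

Two more lemmas are needed for Theorem~\ref{free}. The first shows that a few extra variables can explain away a low-rank part of a precision matrix, whatever its sign. It is related to the sparse plus low-rank models of \citet{cpw}. The second will hide the extra variables by moment matching, in the manner of \citet{lns} and \citet{kv18}.

\begin{lemma}\label{explain}
Let $\mathbf U\sim N(0,\Omega_0^{-1})$ in $\R^K$, where $\Omega_0=S+L$ with $S,L$ symmetric and $\operatorname{rank}L\le h$. Split the coordinates into $J$ groups. There is a vector $\mathbf Y\in\R^{Jh}$ such that $(\mathbf U,\mathbf Y)$ is nonsingular Gaussian, and the $\mathbf U$-block of its precision matrix agrees with $S$ between different groups.
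\end{lemma}
\begin{pf}
Write $L=V^TL_0V$ with $L_0$ symmetric and $V=(V_1,\dots,V_J)\in\R^{h\times K}$, partitioned by groups. Let $D=\operatorname{diag}(V_1,\dots,V_J)$. Since $V=(I,\dots,I)D$, we have $L=D^TL_1D$ for a symmetric $L_1$. Take $t>\|L_1\|$ and let $\mathbf Y\mid\mathbf U\sim N\{D\mathbf U,(tI-L_1)^{-1}\}$. The $\mathbf U$-block of the joint precision matrix is $\Omega_0+D^T(tI-L_1)D=S+tD^TD$, and $D^TD$ is block diagonal.
\end{pf}

\begin{lemma}\label{hide}
Let $p\ge8n$ and $2\ell\le n$. Let $W$ be an $n\times n$ standard Wishart matrix with $p-1$ degrees of freedom, and let $\xi\sim N(0,I_n)$. Let $\lambda,\lambda'$ take values in $[0,1]$ and have the same first $\ell$ moments. If all these are independent, the laws of $W+\lambda\xi\xi^T$ and $W+\lambda'\xi\xi^T$ are within total variation distance $(2n/p)^{\ell/2}$.
\end{lemma}
\begin{pf}
Put $\vartheta=1-\lambda$ and $\vartheta'=1-\lambda'$. We may assume both are bounded away from one. Otherwise multiply both by $a<1$ and let $a\uparrow1$, using that $W$ has a density and that translation is continuous in $L^1$.

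For fixed $\vartheta$, the matrix $W+\lambda\xi\xi^T$ has the law of the Gram matrix of $n$ observations from $N(0,I_p-\vartheta uu^T)$, with $u$ uniform on the unit sphere. Let $f_\vartheta$ be the density of these observations with respect to the standard Gaussian measure. In $L^2$ of that measure, a Gaussian integration gives
\[
\langle f_\vartheta,f_{\vartheta'}\rangle=\E\,(1-\vartheta\vartheta'\langle u,u'\rangle^2)^{-n/2}=\sum_{j\ge0}\frac{(1/2)_j}{j!}\,b_j\,(\vartheta\vartheta')^j,\qquad b_j=\frac{(n/2)_j}{(p/2)_j}.
\]
Here $u'$ is an independent copy of $u$ and $(a)_j$ is the rising factorial. The moments of $\vartheta$ and $\vartheta'$ agree up to order $\ell$ and differ by at most one afterwards. So $4\TV^2\le\sum_{j>\ell}b_j$. The identity
\[
(p/2-n/2-1)b_j=(p/2+j-1)b_j-(p/2+j)b_{j+1}
\]
shows that this sum is at most $b_{\ell+1}(p+2\ell)/(p-n-2)\le2(2n/p)^{\ell+1}$.
\end{pf}

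\begin{pf}[Proof of Theorem~\ref{free}]
Let $\delta=\min\{\delta_0/4,1/10\}$, with $\delta_0$ from (F5). Constants may now depend on $M,B,\alpha$. The last assertion follows from the two inequalities and monotonicity in $n$.

\medskip\noindent\emph{Upper bound, Step 1: two laws for eigenvalues.} Fix $\eta\in(0,1/2)$ with $\{(1+\eta)/(1-\eta)\}^2\le M$, and let $\ell=\lfloor\delta\log k/\log(4e/\eta)\rfloor$. Take the nodes $z_j=1-\eta j/(2\ell)$, $0\le j\le\ell$. Lagrange interpolation gives $f(0)=\sum_ja_jf(z_j)$ for polynomials $f$ of degree at most $\ell$, with
\[
\sum_j|a_j|\le\sum_j\frac{(2\ell/\eta)^\ell}{j!\,(\ell-j)!}\le(4e/\eta)^\ell\le k^\delta .
\]
Let $\nu_1$ put masses proportional to $a_j^+$ at the $z_j$. Let $\nu_0$ put masses proportional to $1$ at zero and to $a_j^-$ at the $z_j$. These two distributions have the same first $\ell$ moments. Moreover $\nu_1$ is supported on $[1-\eta/2,1]$, and $\nu_0(\{0\})\ge k^{-\delta}$.

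Let $p=An$, where the integer constant $A\ge8$ satisfies $(2/A)^{\ell/2}\le k^{-2}$ for large $k$. We may assume $2p\le k/2$. Otherwise the claim follows from $d_n^*\le k$, as $\cD(k,1)$ is nonempty.

\medskip\noindent\emph{Step 2: dense models.} Let $K$ be the power of two in $(k/4,k/2]$ and $\Omega_0=I+\eta H_K/\sqrt K$. Consider three independent groups of variables. The first is $\mathbf U\sim N(0,\Omega_0^{-1})$. The second is $O\mathbf V$, where $O$ is a Haar orthogonal matrix of order $2p$ and
\[
\mathbf V\sim N\{0,\operatorname{diag}(\lambda_1,\dots,\lambda_p,1,\dots,1)\}.
\]
The third consists of $k-K-2p$ independent standard normal variables. For $a=0,1$, let $P_a$ be the marginal law of $n$ observations when the $\lambda_j$ are independent with law $\nu_a$.

For $a=1$, the spectrum of $\Sigma$ lies in $[1/(1+\eta),1/(1-\eta)]$, so \eqref{A1} holds. The first group gives $s_2\ge c$ and contributes $O(1/k)$ to $s_4$. In the second group, conditioning on the $i$-th row of $O$ gives $\E\sigma_{ij}^4\le3/(4p^2-1)$ for $i\ne j$. Its contribution to $s_4$ thus has mean $O(1/k)$. So for large $B$ the model lies in $\cD(k,1)$ with probability at least $9/10$.

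Let $Z\in\R^{n\times2p}$ be the data on the second group. By Haar invariance, the conditional law of $Z$ given $ZZ^T$ and the other data depends only on $ZZ^T$. We have $ZZ^T=W+\sum_{j\le p}\lambda_j\xi_j\xi_j^T$, with $W$ Wishart with $p$ degrees of freedom. Changing the laws of the $\lambda_j$ one at a time, Lemma~\ref{hide} gives $\TV(P_0,P_1)\le pk^{-2}=o(1)$.

\medskip\noindent\emph{Step 3: sparse models.} By (F5) and symmetrization, $\Omega_0=S+L$ with $S,L$ symmetric, where $S$ has at most $2k^{3/2}$ nonzero off-diagonal entries and $L$ has rank $h\le2k^{1-4\delta}$. Apply Lemma~\ref{explain} with $J=\lceil k^\delta\rceil$ groups of nearly equal size. The vector $\mathbf Y$ has dimension $Jh\le4k^{1-3\delta}$. For $a=0$, the number of vanishing $\lambda_j$ is binomial with mean at least $k^{1-2\delta}$. So it exceeds $Jh$ with probability $1-o(1)$.

Modify the model with $a=0$ as follows. On the event just described, replace $Jh$ of the vanishing coordinates of $\mathbf V$ by $\varepsilon\mathbf Y$. Replace all other vanishing coordinates by independent $N(0,\varepsilon^2)$ variables. The resulting Gaussian model is nonsingular for every $\varepsilon>0$.

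On that event, $O\mathbf V$ is an invertible linear function of $\mathbf Y$ and of variables independent of $(\mathbf U,\mathbf Y)$. So the $\mathbf U$-block of the precision matrix is the one in Lemma~\ref{explain}. At most $2pk$ edges meet the second group, and none meets the third. Hence
\[
\bar d\le C(\sqrt k+k/J+p)\le C'n .
\]
As $\varepsilon\to0$, the marginal law of the data converges to $P_0$ in total variation. Indeed, the reduction to $ZZ^T$ in Step~2 still applies. The matrix $W$ has a density and is independent of the other summands of $ZZ^T$ and of the other groups, and those summands converge almost surely.

A bound that is valid on $\cM(\infty)$ therefore exceeds $C'n$ with probability at most $\alpha+o(1)$ under $P_0$, and hence under $P_1$. Since $\frac9{10}(1-\alpha)>\alpha$, we conclude that $d_n^*\le C'n$.

\medskip\noindent\emph{Lower bound, Step 1: the statistics.} We check that few variables can be predicted from a small set of others, although $R$ is far from the identity. By differencing, we obtain five independent samples of size $m'=\lfloor n/10\rfloor$ from $N(0,\Sigma)$. Let $S_0,\dots,S_4$ be their uncentred sample covariance matrices. Fix a small $\eta>0$ and put $h=\lfloor c_\eta n/\log(ek/n)\rfloor$, with $c_\eta$ small in terms of $\eta,M,B$. The constants $C$ below do not depend on $\eta$.

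By (F1) and a union bound, uniformly in $\Sigma$ and with probability $1-o(1)$,
\begin{equation}\label{rip}
(1-\eta)\Sigma_{JJ}\preceq(S_0)_{JJ}\preceq(1+\eta)\Sigma_{JJ}\qquad\text{for all index sets with }|J|\le h+1 .
\end{equation}
Let $\varphi_i(\Sigma)=\max\sigma_{ii}(\Sigma_{JJ}^{-1})_{ii}$, the maximum being over $J\ni i$ with $|J|\le h+1$. Under \eqref{rip}, $\varphi_i(S_0)$ and $\varphi_i(\Sigma)$ differ by a factor of at most $1+3\eta$.

Let $D=\operatorname{diag}(S_0)^{-1/2}$ and $R'=D\Sigma D$. For $r=2,4$ put
\[
t_r=\frac1k\tr(R'-I)^r,\qquad\hat t_r=\frac1k\tr\prod_{a=1}^r(DS_aD-I).
\]
Condition on $S_0$. Then $\hat t_r$ is unbiased for $t_r$. Let $\|\cdot\|_{(p)}$ denote the Schatten norms and put $b=k^{1/4}(1+t_4^{1/4})\ge\|R'\|_{(4)}$. By (F1) and H\"older's inequality, $\E\|DS_aD-I\|_{(4)}^2\le Cb^2(k/n)^2$. For a fixed matrix $Y$,
\[
\Var\tr(DS_aDY)\le\frac2{m'}\|R'^{1/2}YR'^{1/2}\|_F^2\le\frac2{m'}\,b^2\|Y\|_{(4)}^2 .
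\]
Since $\|\cdot\|_{(4)}$ is submultiplicative, the Efron--Stein inequality gives
\[
\Var\hat t_r\le Ck^{-2}n^{-1}b^{2r}(k/n)^{2r-2}\le Ck^6n^{-7}(1+t_4)^2 .
\]
As $n\ge k^{9/10}$, we have $|\hat t_r-t_r|\le\eta(1+t_4)$ for $r=2,4$ with probability $1-o(1)$, uniformly in $\Sigma$. We work on the event that this and \eqref{rip} hold.

Report $\eta h$ if $\hat t_2\ge1/(2B)$, $\hat t_4\le17M^4$, and $\varphi_i(S_0)\le1+5\eta$ for at least $(1-\eta)k$ vertices. Otherwise report zero.

\medskip\noindent\emph{Step 2: validity.} Suppose that $\eta h$ is reported although $\bar d<\eta h$. Then $t_4\le C$ and $t_2\ge1/(2B)-C\eta$. At most $\eta k$ vertices have degree above $h$, and the others satisfy $\varphi_i(\Sigma)=\sigma_{ii}\omega_{ii}$. So there is a set $V$ of at least $(1-2\eta)k$ vertices on which the diagonal entries of both $R'$ and $R'^{-1}$ are at most $1+C\eta$.

Since $(R'_{VV})^{-1}\preceq(R'^{-1})_{VV}$, the eigenvalues $\lambda$ of $R'_{VV}$ satisfy $\sum(\lambda-1)^2/\lambda\le C\eta k$. By Cauchy--Schwarz, $\|R'_{VV}-I\|_{(1)}\le C\sqrt\eta\,k$. The rest of $R'-I$ has rank at most $4\eta k$ and Frobenius norm at most $C\sqrt k$. Hence $\|R'-I\|_{(1)}\le C\sqrt\eta\,k$. H\"older's inequality now gives $t_2\le(C\sqrt\eta)^{2/3}t_4^{1/3}\le C\eta^{1/3}$. This is a contradiction for small $\eta$.

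\medskip\noindent\emph{Step 3: power.} On $\cD(k,1)$ we have $\|R'-R\|\le C\eta$, so $t_2\ge1/B-C\eta$ and $t_4\le16M^4$. The conditions on $\hat t_2$ and $\hat t_4$ follow. All but $\eta k$ vertices $i$ satisfy $\sum_{j\ne i}\rho_{ij}^4\le B/(\eta k)$. For such an $i$ and any set $J$ of at most $h$ other vertices,
\[
R_{iJ}R_{JJ}^{-1}R_{Ji}\le M\sum_{j\in J}\rho_{ij}^2\le M\sqrt{\frac{hB}{\eta k}}\le\frac\eta2 ,
\]
by the choice of $c_\eta$. Thus $\varphi_i(\Sigma)\le1+\eta$ and $\varphi_i(S_0)\le1+5\eta$, so $\eta h$ is reported.
\end{pf}

\end{document}
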